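\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,algorithm,algorithmic,float}
\usepackage[shortlabels]{enumitem}
\usepackage[hmargin=0.8in,vmargin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{PERFECT SAMPLING OF FLUID-STABLE QUEUEING NETWORKS WITH LONG-MEMORY HAWKES ARRIVALS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give perfect sampling algorithms for queues fed by a subcritical multivariate Hawkes process, with no condition on the tails of the excitation functions. They cover subcritical generalized Jackson networks and fluid-stable multiclass networks under non-idling head-of-line disciplines. Service times need only have finite means, provided that they and their length-biased versions can be sampled. The method extends to any Poisson cluster process of finite rate whose Palm clusters can be sampled, including long-range dependent ones, and to finitary thinnings of such processes. The network algorithm needs tuning constants, which are explicit for generalized Jackson networks with linear Hawkes arrivals. For linear Hawkes arrivals its expected cost is finite if and only if the service times have finite variances. The single-server algorithm needs no tuning, and its expected cost is $O((1-\rho)^{-2})$ at load $\rho$ when birth times have finite means and service times have finite variances.
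\end{abstract}

\section{Introduction}

Hawkes processes describe arrivals that trigger further arrivals, such as orders in a market or requests on a social platform. When they feed a system with finitely many servers, no formula for the steady state is available, even for one server \cite{Chen,ChenHong}. One therefore simulates. A run started from an empty system is biased, and the bias is hardest to assess when the excitation has a long memory. Perfect sampling removes it.

Perfect sampling of the Hawkes process itself began with M{\o}ller and Rasmussen \cite{MR}. Chen \cite{Chen} obtained finite expected cost by exponential tilting and sampled the Hawkes/GI/1 queue, assuming exponential moments for both the excitation function and the service times. Chen and Wang \cite{CW} extended the arrival sampler to the multivariate case, and closed by proposing the problem of perfect sampling for \emph{queueing networks} with Hawkes arrivals. On the network side, Blanchet and Chen \cite{BC} treat generalized Jackson networks with light-tailed renewal input. Blanchet and Wallwater \cite{BW} allow heavy tails in the GI/GI/1 queue, with a moment of order above one for termination and above two for finite expected cost. Other systems with renewal input are treated in \cite{BDP,BPS}.

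These queueing algorithms bound the influence of the remote past by the maximum of a random walk. For Hawkes input, the reduction in \cite{Chen} starts from the list of clusters that begin before time $0$ and end after it. If a birth time has infinite mean, this list is almost surely infinite, so the reduction cannot start.

In this paper we solve the problem of \cite{CW} without any tail condition on the excitation functions. Theorem~\ref{thm:net} gives a perfect sampler for subcritical generalized Jackson networks and for fluid-stable head-of-line multiclass networks. The arrivals may be any Poisson cluster process of finite rate, or a finitary thinning of one. Termination needs only first moments, the sampling access of Assumption~\ref{as:oracle}, and tuning constants that we show to exist. Theorem~\ref{thm:single} gives a much simpler algorithm for one server and unthinned arrivals, with an explicit cost bound under second moments. We know of no earlier perfect sampler for a network with Hawkes arrivals, or for a single-server queue with long-range dependent cluster input.

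Our main tool is the ballot theorem for stationary processes \cite{Takacs,Kallenberg,AS}. For any stationary ergodic load, it gives the exact probability that the cumulative load ever crosses a certain random line, in terms of the mean alone. With independent increments, repeating this step yields the Pollaczek--Khinchine formula. With dependent input it cannot be repeated directly, because the input is no longer stationary once part of it has been seen. We restore stationarity by replacing the clusters already seen with an independent copy. The true unexplored input is contained in this refreshed process, and the finitely many known clusters are accounted for separately. One coin of fixed bias then either certifies the entire remaining past or produces a further stretch of it. The alternation between exploring and testing follows \cite{BS,BW}, but no tilting is used.

Section~\ref{sec:model} describes the model. Section~\ref{sec:input} develops the backward simulation of the input. Sections~\ref{sec:single} and~\ref{sec:net} apply it to one server and to networks, and Section~\ref{sec:examples} gives examples.

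\section{Model and Assumptions}\label{sec:model}

Throughout, $|\cdot|$ denotes cardinality or the $\ell^1$ norm.

\subsection{Arrival Process}

A $d$-variate linear Hawkes process has conditional intensity
$$\lambda_{0,i}+\sum_{j=1}^d\sum_{k:\,t^j_k<t}h_{ji}(t-t^j_k)$$
in direction $i$, where $h_{ji}\ge0$. As in \cite{CW}, we put $\bar h_{ij}=\int h_{ij}$ and call $f_{ij}=h_{ij}/\bar h_{ij}$ the \emph{birth time} density. We always take the process to be subcritical, meaning that $\bar h$ has spectral radius below one. Its stationary version has rates $\Lambda=(I-\bar h^T)^{-1}\lambda_0$ and is a union of independent branching clusters \cite{HO}. It is a special case of the following.

\begin{definition}[\textbf{Poisson cluster process}]
A cluster $C$ is a finite nonempty family of \emph{candidates}, each with a time and a direction in $\{1,\dots,d\}$. Let $\nu_0$ be a finite measure on clusters with $\int|C|\,d\nu_0<\infty$. Let $\nu$ be the image of $\nu_0\otimes\mathrm{Leb}$ under $(C,u)\mapsto C+u$, and let $\Pi$ be a Poisson process of clusters with intensity $\nu$. Write $\Lambda_i$ for the rate of candidates in direction $i$, and $M_2=\int|C|^2d\nu_0\le\infty$.

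If $\Lambda_i>0$, a \emph{Palm cluster} in direction $i$ is obtained by drawing $(C,x)$ from $\Lambda_i^{-1}\nu_0(dC)\sum_{y}\delta_y(dx)$, where the sum is over the candidates of $C$ in direction $i$, and translating $C$ so that $x$ is at time $0$.
\end{definition}

For a linear Hawkes process $M_2<\infty$, since a subcritical branching process with Poisson offspring has total progeny with all moments finite.

\begin{definition}[\textbf{Finitary thinning}]
Give the candidates i.i.d.\ uniform marks, which also order simultaneous candidates. A finitary thinning rule is a translation-invariant procedure that decides whether a candidate becomes a \emph{customer}. It reads times, directions and marks backwards from that candidate, and almost surely stops after a finite distance. The rule has \emph{gap length} $\ell$ if it stops at the latest when it has read an interval of length $\ell$ without candidates.
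\end{definition}

The customers form a stationary ergodic process, whose rates we denote by $\lambda_i$. Without thinning, $\lambda=\Lambda$ and $\ell=0$.

\subsection{Queueing Network}

There are $d$ classes, and a customer arriving in direction $k$ enters class $k$. Each class is served at one station, and each station has one server of unit speed. The $n$-th service in class $k$ uses the $n$-th \emph{card} of stack $k$. A card shows a positive service time, distributed as $S_k$ with mean $m_k<\infty$. It also shows an independent destination, which is class $l$ with probability $P_{kl}$ and the exit with probability $P_{k0}$. The cards are independent of each other and of the arrivals. The matrix $P=(P_{kl})_{1\le k,l\le d}$ has spectral radius below one, and $\phi=(I-P^T)^{-1}\lambda$ has positive entries.

The discipline is deterministic, time-homogeneous and non-idling, and it uses only what has happened since the network was last empty. It is head-of-line: within a class, only the customer who entered first is served. A \emph{generalized Jackson network} has one class per station.

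The state consists of the vector $Q(t)$ of class populations, the order of the customers, and the elapsed and residual service times. The \emph{steady state} is the limit in total variation, as $t\to\infty$, of the law of the state at time $t$ for a network started empty. Its existence will follow from our construction.

\begin{definition}[\textbf{Fluid stability}]\label{def:fluid}
Consider scales $r\to\infty$ and a sequence of deterministic runs, each started empty at some time $\le0$. Call the sequence admissible if, for every $t>0$, the following quantities divided by $r$ tend to $\lambda_kt$, $m_kt$ and $P_{kl}t$ respectively: the number of external class-$k$ arrivals in $(0,rt]$; the total service time on the first $\lfloor rt\rfloor$ class-$k$ cards not completed at time $0$; and the number of these cards with destination $l$.

The network is \emph{fluid stable} if there is $H\ge1$ such that, for every admissible sequence with $\limsup|Q(0)|/r\le q<\infty$, we have $|Q(rt)|/r\to0$ uniformly on compact subsets of $[Hq,\infty)$.
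\end{definition}

This says that all fluid limits drain. The fluid equations of the standard disciplines are derived pathwise from these three limits, so the condition holds when the usual fluid model is stable \cite{Dai,Bramson}.

\begin{assumption}\label{as:stable}
The network is fluid stable, or it is a generalized Jackson network with $\phi_km_k<1$ for all $k$.
\end{assumption}
\begin{assumption}\label{as:oracle}
The parameters $\Lambda,\lambda,m,P$ are known. We can sample Palm clusters, the service times $S_k$, and their length-biased laws $s\,\PP(S_k\in ds)/m_k$.
\end{assumption}
\begin{assumption}\label{as:second}
$M_2<\infty$, $\EE S_k^2<\infty$ for all $k$, and the thinning rule has a known finite gap length.
\end{assumption}

\begin{remark}
Assumption~\ref{as:second} is used only to bound expected cost. Following \cite{CW}, we measure cost by the amount of random generation. It is the number of time slots opened (see below) plus the number of candidates and cards generated, including rejected ones. The length-biased law in Assumption~\ref{as:oracle} is natural here, since at a busy single-class station it is the steady-state law of the service in progress.
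\end{remark}

\section{Backward Simulation of the Input}\label{sec:input}

Fix $L>0$ and call $(-nL,-(n-1)L]$ \emph{slot} $n$, for $n\in\mathbb Z$. Larger indices lie further in the past. For a set $I$ of slots, let $\Pi_I$ be the set of clusters that have a candidate in one of them, and put $\Pi_T=\Pi_{[1,T]}$. This set is finite even when infinitely many clusters straddle time $0$.

Attach to each candidate an independent \emph{itinerary}: the sequence of cards of one Markov route, from the class given by its direction to the exit. Integrals against $\nu_0$ include the average over itineraries. Each candidate $x$ has a \emph{weight} $w(x)$. In Section~\ref{sec:single}, where $P=0$, the weight is its service time. In Section~\ref{sec:net} it is $1+\sum(1+S)$, the sum being over the service times $S$ of its itinerary. Weights of clusters and of sets of clusters are defined by summation. We write $W_n$ for the total weight in slot $n$ and define $\bar w$ by $\EE W_n=L\bar w$.

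\subsection{Generating Clusters}

To \emph{open} slot $n$ after a finite set $I$ of slots has been explored, we proceed as follows. For each $i$, propose a Poisson$(\Lambda_iL)$ number of Palm clusters in direction $i$, with their distinguished candidates placed uniformly in slot $n$. Keep each with probability one over its number of candidates in slot $n$. Then delete those that meet $I$.

Sampling only the clusters that meet a window goes back to \cite{BK}. For Hawkes processes, the use of a distinguished point appears in \cite[Section S6]{Cox}. We include the details for completeness.

\begin{algorithm}[H]
\caption{Generating a Palm cluster of a linear Hawkes process}\label{alg:palm}
\begin{algorithmic}
\REQUIRE parameters $(\lambda_0,\bar h,f)$ and a direction $i$ with $\Lambda_i>0$.
\STATE 1. Put an event in direction $i$ at time $0$ and make it current.
\STATE 2. Let $j$ be the direction of the current event. With probability $\lambda_{0,j}/\Lambda_j$ go to Step 3. With probability $\Lambda_l\bar h_{lj}/\Lambda_j$, for $l=1,\dots,d$, give the event a parent in direction $l$, earlier by a time drawn from $f_{lj}$; make the parent current and repeat Step 2.
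\STATE 3. Give every event on this line an independent ordinary tree of further descendants. Return all events.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:palm}
The following statements hold.
\begin{enumerate}[(1)]
\item Algorithm~\ref{alg:palm} returns a Palm cluster.
\item Opening slot $n$ produces a copy of $\Pi_{\{n\}}\setminus\Pi_I$. On average the proposals contain $LM_2$ candidates and have total weight $L\int|C|w(C)\,d\nu_0$.
\item Under Assumption~\ref{as:oracle} we can sample a cluster $C^*$, independent of $\Pi$, such that $\Pi\cup\{C^*\}$ has law $W_0\,d\PP/(L\bar w)$. Its mean weight is $w^*=\bar w^{-1}\int w(C)^2d\nu_0$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:palm}]
(1). Apply the Mecke formula \cite[Theorem 4.1]{LP} once in each generation. Events whose ancestral line has directions $i_0,\dots,i_n=i$ occur at rate $\lambda_{0,i_0}\bar h_{i_0i_1}\cdots\bar h_{i_{n-1}i_n}$. The birth times along the line are independent, and every member has an independent ordinary tree of other descendants. The probabilities in Step 2 telescope to this rate divided by $\Lambda_i$.

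(2). The proposals form a Poisson process with intensity $|C\cap\text{slot }n|\,\nu(dC)$. The claims follow by thinning and by Campbell's formula.

(3). By the Mecke formula, it suffices to draw $C^*$ from $\nu$ biased by the weight in slot $0$. To do so, draw a direction and an itinerary with probability proportional to rate times weight. Give this itinerary to the distinguished candidate of a Palm cluster in that direction, placed uniformly in slot $0$.

For the weights of Section~\ref{sec:single}, take direction $k$ with probability proportional to $\Lambda_km_k$, and a length-biased service time.

For those of Section~\ref{sec:net}, put $\bar\phi=(I-P^T)^{-1}\Lambda$, so that $\bar w=\sum_k(\Lambda_k+\bar\phi_k+\bar\phi_km_k)$. Choose one of these $3d$ terms in proportion to its size. For $\Lambda_k$, take an ordinary itinerary from class $k$. For the other two terms, start from a distinguished visit to class $k$, with a service time that is ordinary for $\bar\phi_k$ and length-biased for $\bar\phi_km_k$. Extend the route forwards using $P$. Extend it backwards by moving from class $j$ to class $l$ with probability $\bar\phi_lP_{lj}/\bar\phi_j$ and stopping with probability $\Lambda_j/\bar\phi_j$. The probabilities telescope as in (1).
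\end{proof}

\subsection{The Ballot Coin}

A \emph{load of range $K$} is a sequence $Y_n=Y_n(\Pi)\ge0$ obtained by applying one fixed function to $\Pi_{[n,n+K]}$ as seen from slot $n$. It is stationary and ergodic, because $\Pi$ is a factor of an independently marked Poisson process. Statement (1) below is a form of the stationary ballot theorem \cite{Takacs,Kallenberg}, and Statement (2) is close to the ladder identities of \cite{AS}.

\begin{proposition}\label{prop:ballot}
Let $0<\EE Y_0<c$, let $U$ be uniform on $(0,c)$ and independent of $\Pi$, and put
$$\tau=\inf\{n\ge1:Y_1+\dots+Y_n>U+c(n-1)\}.$$
\begin{enumerate}[(1)]
\item $\PP(\tau<\infty)=\EE Y_0/c$. If $\tau=\infty$, then $Y_1+\dots+Y_j\le cj$ for all $j$.
\item Draw $\Pi$ from $d\tilde\PP=Y_0\,d\PP/\EE Y_0$, draw $v$ uniformly from $(0,Y_0)$, and put
\begin{equation}\label{eq:sigma}
\sigma=\inf\{j\ge1:v+Y_{-1}+\dots+Y_{-(j-1)}<cj\}.
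\end{equation}
Translate $\Pi$ so that slot $0$ becomes slot $\sigma$. Then $(\sigma,\Pi)$ has the law of $(\tau,\Pi)$ given $\tau<\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:ballot}]
Fix $n$ and substitute $v=U+c(n-1)-(Y_1+\dots+Y_{n-1})$. Apart from boundary values, the conditions $0<U<c$ and $\tau=n$ become
$$0<v<Y_n,\qquad v+\sum_{i=1}^{j-1}Y_{n-i}\ge cj\quad(1\le j<n),\qquad v+\sum_{i=1}^{n-1}Y_{n-i}<cn.$$
The middle inequality says that there is no crossing at step $n-j$, and the last says that $U<c$. Seen from slot $n$, these are the conditions $0<v<Y_0$ and $\sigma=n$. By stationarity, for measurable $F\ge0$,
$$\EE[F(\Pi);\tau=n]=\frac1c\,\EE\int_0^{Y_0}1\{\sigma(v)=n\}\,F(\Pi-nL)\,dv.$$
By the ergodic theorem, almost surely $\sigma(v)<\infty$ for all $v$. Summing over $n$ with $F=1$ gives (1), and the identity itself then gives (2).
\end{proof}

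Under $\tilde\PP$, the clusters that avoid slots $0,\dots,K$ are unaffected by the bias. We can therefore generate $\sigma$ by sampling $\Pi_{[0,K]}$ from $\tilde\PP$ and opening slots $-1,-2,\dots$ in turn. The following algorithm also takes a \emph{readiness test}, which is a function of $(T,\Pi_T)$ to be specified in each application.

\begin{algorithm}[H]
\caption{Simulating the input with a bound on its remote past}\label{alg:main}
\begin{algorithmic}
\REQUIRE a load $Y$ of range $K$, a constant $c>\EE Y_0$, and a readiness test.
\STATE 1. Set $T=0$ and $\Pi_T=\emptyset$.
\STATE 2. (Search.) While $T$ is not ready, open slot $T+1$ and increase $T$ by one.
\STATE 3. (Toss.) Toss a coin with heads probability $p=\EE Y_0/c$. On tails, return $(T,\Pi_T)$.
\STATE 4. (Piece.) Independently of the past, sample the clusters that meet slots $0,\dots,K$ from $\tilde\PP$. Draw $v$ and open slots $-1,\dots,-(\sigma-1)$, with $\sigma$ as in \eqref{eq:sigma}.
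\STATE 5. Translate the piece so that its slots become $T+1,\dots,T+\sigma+K$. Delete its clusters that meet slots $1,\dots,T$, and add the others to $\Pi_T$. Increase $T$ by $\sigma+K$ and go to Step 2.
\end{algorithmic}
\end{algorithm}

The known clusters may reach far beyond slot $T$, and readiness has to control them. For $\theta>0$ and an integer $g\ge0$, call $T$ \emph{$(\theta,g)$-quiet} for a set $\omega$ of clusters if:
\begin{itemize}
\item $\omega$ has no candidate in slots $T-g+1,\dots,T$;
\item for every $j\ge1$, the clusters of $\omega$ that meet some slot $\le T$ carry weight at most $\theta j$ in slots $T+1,\dots,T+j$.
\end{itemize}
This property passes to subsets of $\omega$. Given an integer $M$, call a cluster \emph{long} if its first and last candidates are at least $ML$ apart, and \emph{short} otherwise. The slots met by a short cluster differ in index by at most $M$.

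\begin{proposition}\label{prop:couple}
The following statements hold.
\begin{enumerate}[(1)]
\item A given $T$ is $(\theta,g)$-quiet for $\Pi$ with positive probability. Almost surely, infinitely many $T\ge0$ are.
\item Suppose that almost surely infinitely many $T$ are ready for $\Pi$. Then Algorithm~\ref{alg:main} terminates almost surely. It can be coupled with $\Pi$ and another configuration $\Pi'$ so that it returns $(T,\Pi_T)$, the two configurations have the same clusters avoiding slots $1,\dots,T$, and
\begin{equation}\label{eq:cert}
Y_{T+1}(\Pi')+\dots+Y_{T+j}(\Pi')\le cj\qquad\text{for all }j\ge1.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:couple}]
(1). Take $T=0$. By dominated convergence, choose $M$ so that the long clusters have mean weight per slot below $\theta$. Consider two events. The first is that no cluster meets slots $-g+1,\dots,M$. The second is that the long clusters avoiding these slots carry weight at most $\theta j$ in slots $1,\dots,j$, for every $j$.

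The events concern disjoint sets of clusters, so they are independent. The first has positive probability. So does the second, by Proposition~\ref{prop:ballot}(1) applied to the weight of all long clusters (or trivially if there are none). On the first event, any cluster that meets both a slot $\le0$ and a slot $\ge1$ is long. Hence $0$ is quiet when both occur. The last claim follows from ergodicity.

(2). We run an ideal version of the algorithm on a given $\Pi$. Its invariant is that, given the history, $\Pi\setminus\Pi_T$ is Poisson with intensity $\nu$ restricted to the clusters avoiding slots $1,\dots,T$. A search step reveals $\Pi_{T+1}\setminus\Pi_T$ and preserves the invariant.

At a toss, let $\Pi'$ be the union of $\Pi\setminus\Pi_T$ and a new independent Poisson process with intensity $\nu$ restricted to the clusters that meet slots $1,\dots,T$. Given the history, $\Pi'$ is Poisson with intensity $\nu$. Define $\tau$ from $Y_{T+1}(\Pi'),Y_{T+2}(\Pi'),\dots$ and a new variable $U$.

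If $\tau=\infty$, stop; then \eqref{eq:cert} holds. Otherwise reveal the clusters of $\Pi'$ that meet slots $T+1,\dots,T+\tau+K$. Those among them that avoid slots $1,\dots,T$ form exactly $\Pi_{T+\tau+K}\setminus\Pi_T$. The event $\{\tau=n\}$ does not depend on the clusters avoiding slots $1,\dots,T+n+K$, so the invariant is again preserved.

By Propositions~\ref{prop:palm}(2) and~\ref{prop:ballot}, each step has the same conditional law as in Algorithm~\ref{alg:main}. Each search ends by hypothesis, and each toss stops the algorithm with probability $1-p>0$.
\end{proof}

\section{Perfect Sampling of the Single-Server Queue}\label{sec:single}

In this section there is one station, $P=0$, and there is no thinning. The weight of a customer is its service time, so $\bar w=\rho:=\sum_k\Lambda_km_k$. We take
$$L=1,\qquad K=0,\qquad Y_n=W_n,\qquad c=(1+\rho)/2.$$
The coin has the explicit bias $p=2\rho/(1+\rho)$, and $\tilde\PP$ is sampled by opening slot $0$ and adding $C^*$. Let $\kappa_n$ be the weight of $\Pi_T$ in slot $n$. We call $T$ ready if
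\begin{equation}\label{eq:ready1}
\kappa_1+\dots+\kappa_n+c(n-T)\le n-1\qquad\text{for all }n>T.
\end{equation}
Only $n=T+1$ and the finitely many $n$ with $\kappa_n>0$ need to be checked.

The memory of the input enters the cost through
$$G(N)=\int w(C)\sum_{s}\min(s,N)\,d\nu_0,\qquad R=\sup_{N\ge0}\Big\{G(N)-\frac{1-\rho}{4}N\Big\},$$
where $s$ ranges over the spacings between consecutive candidates of $C$.

\begin{theorem}\label{thm:single}
Suppose that $\rho<1$ and Assumption~\ref{as:oracle} holds.
\begin{enumerate}[(1)]
\item Algorithm~\ref{alg:main} terminates almost surely. The queue started empty at time $-T$ and fed by $\Pi_T$ has exactly the steady-state law at time $0$.
\item Under Assumption~\ref{as:second}, $w^*$ and $R$ are finite and
\begin{equation}\label{eq:cost}
\EE T\le\frac{11\,(1+w^*+R)}{(1-\rho)^2}.
\end{equation}
The expected cost is at most $(1+2M_2+2\EE|C^*|)\,\EE T<\infty$.
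\item For linear Hawkes arrivals, $G(N)\le M_2\,(\max_km_k)\max_{i,j}\int\min(t,N)f_{ij}(t)\,dt$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
(1). By the ergodic theorem, $W_1+\dots+W_T\le T-1$ for all large $T$. Any such $T$ that is $(1-c,0)$-quiet for $\Pi$ is ready. So Proposition~\ref{prop:couple} applies.

At termination, \eqref{eq:cert} and \eqref{eq:ready1} give $W_1+\dots+W_n\le n-1$ for all $n>T$. Hence less than $t$ units of work arrive in $(-t,0]$, for every $t>T$. It follows that a queue started empty at any time before $-T$ is empty at some time in $[-T,0]$. Otherwise its busy period at time $0$ would have begun at some time $-s\le-T$, and more than $s$ units of work would have arrived in $[-s,0]$.

When that queue is empty, so is the queue started at $-T$, and the two agree from then on. The state at time $0$ is therefore the same for all starting times before $-T$. By stationarity of the input, the law of the output is within $\PP(T>t)$ in total variation of the law after running for time $t$. This proves (1).

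(2). Put $\delta=(1-\rho)/4$, so that $c=\rho+2\delta$, and put $Z=1+w^*+R$. Assumption~\ref{as:second} makes $\int w(C)^2d\nu_0$ and $\int|C|w(C)\,d\nu_0$ finite. Dominated convergence gives $G(N)=o(N)$, so $Z<\infty$.

The set of translations for which $C$ meets an interval of length $N$ has measure $N+\sum_s\min(s,N)$. Let $\mu_n$ be the mean total weight of the clusters found in a slot when the $n-1$ adjacent slots on one side have been explored. Then $\mu_n$ is nonincreasing and, for either side,
\begin{equation}\label{eq:wald}
\mu_1+\dots+\mu_N=\rho N+G(N)\le(\rho+\delta)N+R.
\end{equation}
Below we apply Wald's identity to counts that are first truncated at a constant. The truncation is removed by monotone convergence.

Consider a piece, and let $\Gamma$ be the total weight of its clusters before any deletion in Step 5. It opens $\sigma$ slots, so $\EE\Gamma\le w^*+(\rho+\delta)\EE\sigma+R$. By \eqref{eq:sigma}, $\Gamma\ge c(\sigma-1)$. Together these give
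$$\EE\sigma\le Z/\delta,\qquad \EE(\Gamma-\sigma)^+\le\EE[\Gamma-c(\sigma-1)]\le Z.$$

The tosses are independent of all other randomness in the algorithm, so we may condition on the number $n_H$ of heads. Let $n_S$ be the total number of slots opened in searches, and let $\Delta$ be the weight found in them. The $j$-th of these slots has index at least $j$, so \eqref{eq:wald} gives $\EE\Delta\le(\rho+\delta)\EE n_S+R$.

A value $T$ is ready whenever $w(\Pi_T)\le T-1$. This inequality failed just before the last search slot was opened. Hence
$$n_S-2\le\Delta+\sum_{i\le n_H}(\Gamma_i-\sigma_i)^+,$$
and so $3\delta\,\EE[n_S\mid n_H]\le(2+n_H)Z$. Now $\EE n_H=p/(1-p)=\rho/(2\delta)$ and $2+\EE n_H=1/(2\delta)$. Therefore
$$\EE T=\EE n_S+\EE n_H\,\EE\sigma\le\frac{Z}{6\delta^2}+\frac{Z}{2\delta^2},$$
which implies \eqref{eq:cost}. The algorithm opens exactly $T$ slots and generates $n_H\le T$ extra clusters $C^*$. Each candidate has one card, so the cost bound follows from Proposition~\ref{prop:palm}(2) and Wald's identity.

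(3). The union of the intervals $[t_x,t_x+N]$, where $t_x$ is the time of $x\in C$, has measure $N+\sum_s\min(s,N)$. Adding a child with birth time $t$ increases this measure by at most $\min(t,N)$. Given the tree and its directions, birth times are independent of service times, and the claim follows. This is a truncated form of the bound in \cite{CW} of cluster length by total birth time.
\end{proof}

\begin{remark}
Fix a linear Hawkes process and service times of finite variance, and scale the latter so that $\rho\uparrow1$. If the birth times have finite means, $R$ stays bounded and the expected cost is $O((1-\rho)^{-2})$. This is already the order of the mean age of the current busy period in the M/M/1 queue. If the birth times have tails $O(t^{-\alpha})$ with $0<\alpha<1$, then $G(N)=O(N^{1-\alpha})$ and the expected cost is $O((1-\rho)^{-1-1/\alpha})$.
\end{remark}

\section{Perfect Sampling of Queueing Networks}\label{sec:net}

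A multiclass network need not be monotone in its input, so we bound the input from both sides. We do this by applying Algorithm~\ref{alg:main} to a single load that measures the deviation of a slot from its mean. From now on every candidate has weight at least one.

\subsection{A Bound on the Unfinished Work}

Following \cite{BF}, we build stack $k$ by listing the class-$k$ cards of the customers' itineraries in order of arrival. In the network, a card may be used by a customer other than its owner. This construction has the correct law. Indeed, start from independent stacks and deal cards to the customers in order of arrival, following each route to the exit. By the strong Markov property this produces independent itineraries, and listing them recovers the stacks.

Consider the customers that arrive up to time $0$. Let $A_k(t)$ count those arriving in direction $k$ during $(-t,0]$. Among their \emph{last} $n$ class-$k$ cards, let $V_k(n)$ be the total service time and $\Phi_{kl}(n)$ the number with destination $l$. The input is \emph{$(\varepsilon,b)$-regular at time $0$} if, for all $k,l,t,n$,
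$$|A_k(t)-\lambda_kt|\le\varepsilon t+b,\qquad |V_k(n)-m_kn|\le\varepsilon n+b,\qquad |\Phi_{kl}(n)-P_{kl}n|\le\varepsilon n+b.$$
Regularity at other times is defined by translation. The \emph{unfinished work} is the service remaining on the cards of the customers that have arrived.

\begin{proposition}\label{prop:work}
Consider the network started empty at a time $-t_0\le0$.
\begin{enumerate}[(1)]
\item No card is started before its owner arrives. When the network is empty, all cards of the customers that have arrived are completed.
\item Under Assumption~\ref{as:stable} there are $\varepsilon\in(0,1]$ and $J<\infty$ with the following property. For all $t_0$ and all $b\ge1$, if the input is $(\varepsilon,b)$-regular at time $0$, then the unfinished work at time $0$ is at most $Jb$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:work}]
(1). This is the usual abelian property of stacks. Let $x_k$ be the number of class-$k$ cards owned by the customers that have arrived by a given time. It equals the number of their external arrivals to class $k$ plus the number of their cards with destination $k$. While only these cards have been completed, there have been at most $x_k$ entries to class $k$. So no further card can be the first to start.

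Now suppose that the network is empty, with $y_k$ cards completed in class $k$, and that some of these customers' cards are not completed. Go through the itineraries in order and take the first such card. It is card $y_k+1$ of some class $k$. Up to this point the itineraries contain $y_k+1$ entries to class $k$, each an external arrival or the destination of a completed card. Hence class $k$ is not empty, a contradiction.

(2). For $0\le t\le t_0$, let $z_k(t)$ count the class-$k$ cards that are owned by customers arriving in $(-t_0,0]$ and are not completed at time $-t$. Counting entries and departures gives
\begin{equation}\label{eq:flow}
Q_k(-t)=z_k(t)-A_k(t)-\sum_l\Phi_{lk}(z_l(t)).
\end{equation}
The unfinished work at time $0$ is at most $\sum_kV_k(z_k(0))$.

\emph{Generalized Jackson networks.} Choose $\delta>0$ so that $\gamma=(I-P^T)^{-1}(\lambda+\delta\mathbf 1)$ satisfies $m_k\gamma_k\le1$ for all $k$. Then choose $0<\varepsilon\le\min(1,\min_km_k/2)$ so that
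\begin{equation}\label{eq:eps}
\frac{m_k+\varepsilon}{m_k-\varepsilon}\,(\gamma_k-\delta+\varepsilon+\varepsilon|\gamma|)\le\gamma_k-\delta/2\qquad\text{for all }k.
\end{equation}
Let $\beta\ge0$ be the least number with $z_k(t)\le\gamma_k(t+\beta)$ for all $k$ and $t$. Fix $k,t$ with $z_k(t)\ge1$. Let $-s\le-t$ be the last time at which station $k$ was empty, taking left limits in time at $-s$ if needed. By \eqref{eq:flow} and regularity,
$$z_k(s)\le(\gamma_k-\delta+\varepsilon+\varepsilon|\gamma|)(s+\beta)+(d+1)b.$$
The server works throughout $(-s,-t)$, so $V_k(z_k(t)-1)\le V_k(z_k(s))-(s-t)$. Use regularity, divide by $m_k-\varepsilon\le1/\gamma_k$, and apply \eqref{eq:eps}. This gives
$$z_k(t)\le J_0b+\gamma_kt+(\gamma_k-\delta/2)\beta,\qquad J_0=3d+4+4/\min_km_k.$$
The minimality of $\beta$ forces $\beta\le2J_0b/\delta$. The claim follows with $J=d(1+3J_0/\delta)$.

\emph{Fluid-stable networks.} For small $\varepsilon$, the matrix $P^T+\varepsilon\mathbf 1\mathbf 1^T$ has spectral radius below one. Hence \eqref{eq:flow} gives
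\begin{equation}\label{eq:z}
|z(t)|\le J_1(|Q(-t)|+t+b),
\end{equation}
with one constant $J_1$ for all small $\varepsilon$. We claim that, for some such $\varepsilon$, regularity always implies
\begin{equation}\label{eq:claim}
|Q(-t)|\le t/(2H)\qquad\text{for }b/\varepsilon\le t\le t_0.
\end{equation}

Suppose not, and take counterexamples with $\varepsilon\to0$. In each, pick a violating $t$ larger than half the supremum of the violating values, and put $s=\min(2t,t_0)$. Either $s=2t$ and $|Q(-s)|\le t/H$, or $s=t_0$ and $Q(-s)=0$. Pass to a subsequence on which the same case occurs.

Observe the runs from time $-s$ at scale $r=t\ge1/\varepsilon$. Replace the arrivals after time $0$, and the cards of later customers, by fixed sequences with the correct long-run averages. By (1), this changes nothing before time $0$. We have $b\le\varepsilon r$, and $|z(s)|=O(r)$ by \eqref{eq:z}. All regularity errors after time $-s$ are therefore $O(\varepsilon r)$, and the sequence is admissible. Definition~\ref{def:fluid}, with $q=1/H$ in the first case and $q=0$ in the second, gives $|Q(-t)|/t\to0$. This contradiction proves \eqref{eq:claim}.

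Finally put $t_1=\min(b/\varepsilon,t_0)$. Then $|z(0)|\le|z(t_1)|\le3J_1b/\varepsilon$, and regularity bounds the unfinished work by a constant times $b$.
\end{proof}

\subsection{The Load}

Let $X_n\in\mathbb R^{d(d+3)}$ record three kinds of totals over the customers of slot $n$: the arrivals in each direction, the service time in each class, and the number of class-$k$ cards with each destination $l\in\{0,\dots,d\}$. Then $|X_n|\le W_n$ and $\EE X_n=L\bar x$, where $\bar x=(\lambda_k,\phi_km_k,\phi_kP_{kl})_{k,l}$. Put
$$D_n=|X_n-L\bar x|,\qquad B_n=L|\bar x|+W_n\ge D_n.$$
Given positive integers $K$ and $K'$, call slot $n$ \emph{tame} if:
\begin{enumerate}[(i)]
\item $B_n\le K$;
\item the thinning rule decides all its candidates without reading beyond slot $n+K$;
\item no cluster that meets slots $n,\dots,n+K$ also meets a slot $\le n-K'$.
\end{enumerate}
Let $Y_n=D_n$ if slot $n$ is tame, and $Y_n=B_n$ otherwise. This is a load of range $K$, and $D_n\le Y_n\le B_n$. With $\varepsilon$ from Proposition~\ref{prop:work}, set
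$$\bar m=2+\max_km_k,\quad \eta=\frac{\varepsilon\min(1,\phi_1,\dots,\phi_d)}{2\bar m},\quad c=\frac{\eta L}{2},\quad \theta=\frac{c}{(K+1)^2},$$
$$b_0=KK'+cK,\qquad b=2(1+\bar m)b_0+(1+\bar m|\phi|)L.$$

\begin{proposition}\label{prop:load}
Under Assumptions~\ref{as:stable} and~\ref{as:oracle}, the following statements hold.
\begin{enumerate}[(1)]
\item The parameters $L\ge1$, $K$ and $K'$ can be chosen so that
\begin{equation}\label{eq:tune}
\EE Y_0\le c/2.
\end{equation}
Steps 3 and 4 of Algorithm~\ref{alg:main} can then be carried out without knowing $\EE Y_0$.
\item For disjoint sets of clusters $\omega,\omega'$ and any finite set $I$ of slots,
$$\sum_{n\in I}Y_n(\omega\cup\omega')\le\sum_{n\in I}Y_n(\omega)+(K+1)^2w(\omega').$$
\item Suppose that $T$ is $(\theta,0)$-quiet for $\Pi_T$, that $\Pi$ and $\Pi'$ have the same clusters avoiding slots $1,\dots,T$, and that \eqref{eq:cert} holds. Then $\sum_{i=1}^jY_{T+i}(\Pi)\le2cj+b_0$ for all $j$.
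\item If $\sum_{i=1}^jY_{a+i}\le2cj+2b_0$ for all $j$, the input is $(\varepsilon,b)$-regular at time $-aL$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:load}]
(1). The $L^1$ ergodic theorem gives $\EE D_0=o(L)$. Fix $L$ with $\EE D_0<c/2$. Letting first $K'\to\infty$ and then $K\to\infty$, we get $\EE Y_0\to\EE D_0$ by dominated convergence.

The mean $\EE B_0=L(|\bar x|+\bar w)$ is known. Open slots $0,\dots,K$ and add $C^*$ with probability $\bar w/(|\bar x|+\bar w)$. This proposal has law $B_0\,d\PP/\EE B_0$. Accept it with probability $Y_0/B_0$. An accepted proposal has law $\tilde\PP$, and the acceptance probability is $\alpha=\EE Y_0/\EE B_0$. It is positive because an empty slot has $Y_0=L|\bar x|$.

Step 3 needs a coin of bias $F\alpha\le1/2$, where $F=\EE B_0/c>1$ is known. Huber's Bernoulli factory \cite[Theorem 1]{Huber} produces an exact $F\alpha$-coin from independent $\alpha$-coins whenever $F\alpha\le1-\epsilon$, using on average at most $9.5F/\epsilon$ of them. We take $\epsilon=1/2$. The use of such factories in steady-state simulation originates in \cite{AGT}.

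(2). For any configuration, $B_n\le Y_n+K\,1\{n\text{ is tame}\}$. Hence, for any two configurations,
\begin{equation}\label{eq:compare}
Y_n(\omega_1)\le B_n(\omega_1)\le Y_n(\omega_2)+W_n(\omega_1\setminus\omega_2)+K\,1\{n\text{ is tame for }\omega_2\}.
\end{equation}
Adding $\omega'$ changes $Y_n$ only if $\omega'$ meets slots $n,\dots,n+K$. This happens for at most $(K+1)w(\omega')$ values of $n$, and $1+K(K+1)\le(K+1)^2$.

(3). Use \eqref{eq:compare} with $\omega_1=\Pi$ and $\omega_2=\Pi'$, noting that $\Pi\setminus\Pi'\subset\Pi_T$. Suppose that $n\ge T+K'$ is tame for $\Pi'$ and that $\Pi_T$ does not meet slots $n,\dots,n+K$. By (iii), the same clusters meet these slots in both configurations, so $Y_n(\Pi)=Y_n(\Pi')$. The last term of \eqref{eq:compare} is therefore needed only when $n<T+K'$ or $\Pi_T$ meets slots $n,\dots,n+K$. With $\kappa_n$ the weight of $\Pi_T$ in slot $n$, we obtain
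$$\sum_{i=1}^jY_{T+i}(\Pi)\le cj+KK'+(K+1)^2\sum_{i=1}^{j+K}\kappa_{T+i}\le 2cj+b_0.$$

(4). Put $e_j=\eta Lj+2b_0$. Since $D_n\le Y_n$, we have $|X_{a+1}+\dots+X_{a+j}-jL\bar x|\le e_j$. The number $N_k(j)$ of class-$k$ cards in these slots thus satisfies $|N_k(j)-jL\phi_k|\le e_j$.

Given $n$, choose $j$ with $N_k(j)\le n\le N_k(j+1)$. By monotonicity, both $|V_k(n)-m_kn|$ and $|\Phi_{kl}(n)-P_{kl}n|$ are at most $\bar m(\phi_kL+e_{j+1})$. Also $n\ge jL\phi_k/2-2b_0$, so $\bar m\eta Lj\le\varepsilon(n+2b_0)$. Both errors are therefore at most $\varepsilon n+b$. Similarly, $|A_k(t)-\lambda_kt|\le\lambda_kL+e_{j+1}\le\varepsilon t+b$ for $jL\le t\le(j+1)L$.
\end{proof}

\subsection{The Sampler}

Fix an integer $g\ge K$ with $gL\ge Jb$. If the thinning rule has a known gap length $\ell$, require also that $gL>\ell$. We call $T$ ready if it is $(\theta,g)$-quiet for $\Pi_T$ and there is an integer $a$, with $g\le a\le T$, such that:
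\begin{enumerate}[(R1)]
\item slots $a-g+1,\dots,a$ contain no candidate;
\item the thinning rule decides all candidates of slots $1,\dots,a$ without reading beyond slot $T$;
\item $Y_{a+1}+\dots+Y_{a+j}\le2cj+b_0$ for $1\le j\le T-a$.
\end{enumerate}
This test depends only on $\Pi_T$. Indeed, $\Pi_T$ determines $Y_n$ for $1\le n\le T-K$, and for quiet $T$ the last $K$ slots are empty and have $Y_n=L|\bar x|$. With a finite gap length, and in particular without thinning, every quiet $T\ge g$ is ready with $a=T$.

\begin{algorithm}[H]
\caption{Sampling the steady state of the network}\label{alg:net}
\begin{algorithmic}
\REQUIRE constants $\varepsilon,J$ as in Proposition~\ref{prop:work}, and $L,K,K'$ satisfying \eqref{eq:tune}.
\STATE 1. Run Algorithm~\ref{alg:main} with the load and the readiness test of this section. Let $a$ satisfy (R1)--(R3) at termination.
\STATE 2. Start the network empty at time $-aL$ and feed it the customers of slots $a,a-1,\dots,1$.
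\STATE 3. Return its state at time $0$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:net}
Suppose that Assumptions~\ref{as:stable} and~\ref{as:oracle} hold. Then the constants required by Algorithm~\ref{alg:net} exist, and for any valid choice of them the following statements hold.
\begin{enumerate}[(1)]
\item The network has a steady state. Algorithm~\ref{alg:net} terminates almost surely, and its output has exactly the steady-state law.
\item Under Assumption~\ref{as:second}, the expected cost is finite.
\item If $\EE S_k^2=\infty$ for some $k$, then the steady-state time since the network was last empty has infinite mean, and so does the cost.
\end{enumerate}
In particular, for subcritical linear Hawkes arrivals with arbitrary integrable excitation functions, the expected cost is finite if and only if all service times have finite variances.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
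The constants exist by Propositions~\ref{prop:work}(2) and~\ref{prop:load}(1).

(1). We first show that infinitely many $T$ are ready. Let $\Pi'$ be $\Pi$ with $\Pi_g$ replaced by an independent copy, so that $\Pi'$ is independent of $\Pi_g$. The value $g$ is $(\theta,g)$-quiet for $\Pi_g$ with positive probability, and \eqref{eq:cert} holds for $T=g$ with probability at least $1/2$. By Proposition~\ref{prop:load}(3), with positive probability $a=g$ satisfies (R1) and the inequality of (R3) for all $j$.

By ergodicity, almost surely some $a\ge g$ has these two properties. For this $a$, (R2) holds for all large $T$, and infinitely many $T$ are quiet. So Proposition~\ref{prop:couple}(2) applies and the algorithm terminates.

At termination, (R3) and Proposition~\ref{prop:load}(3) give $\sum_{i=1}^jY_{a+i}(\Pi)\le2cj+2b_0$ for all $j$. The input is thus $(\varepsilon,b)$-regular at time $-aL$. By Proposition~\ref{prop:work}(2), a network started empty at any time up to $-aL$ has at most $Jb\le gL$ unfinished work at time $-aL$.

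No customer arrives during the next $gL$ units of time, and a nonempty network works at rate at least one. So the network is empty at time $-(a-g)L$. By Proposition~\ref{prop:work}(1), exactly the cards of the earlier customers have then been used. Its later evolution does not depend on the starting time, and by (R2) it is the evolution computed in Step 2. As in Theorem~\ref{thm:single}, this proves convergence in total variation and exactness.

(2). Split the clusters into short and long ones at a level $M$, which is used only in the proof. By Proposition~\ref{prop:palm}(2), the long clusters found on opening any slot have expected weight at most
$$\xi_M=L\int|C|\,w(C)\,1\{C\text{ is long}\}\,d\nu_0.$$
Under Assumption~\ref{as:second}, $\xi_M\to0$ as $M\to\infty$. Also $w^*<\infty$, because route lengths have geometric tails. We again truncate the counts before using Wald's identity.

\emph{Pieces.} The law $\tilde\PP$ has a bounded density with respect to the proposal law in Proposition~\ref{prop:load}(1). So $v$ and $w(\Pi_{[0,K]})$ have finite means under it. Put $N=\sigma-1$. Let $\omega$ be the set of short clusters that avoid slots $0,\dots,K$. Let $\omega'$ consist of $\Pi_{[0,K]}$ and the long clusters found in slots $-1,\dots,-N$. With $M'=M+K$, \eqref{eq:sigma} and Proposition~\ref{prop:load}(2) give
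$$cN\le v+\sum_{i=1}^{M'}Y_{-i}(\omega)+\sum_{j=1}^NY_{-j-M'}(\omega)+(K+1)^2w(\omega').$$

The variable $Y_{-j-M'}(\omega)$ depends only on clusters contained in slots $\le-j$. It is therefore independent of $\{N\ge j\}$. Its mean $y_M$ is the mean load of the short clusters alone, and $y_M\to\EE Y_0\le c/2$ by dominated convergence. Thus
$$c\,\EE N\le\text{const}(M)+\big(y_M+(K+1)^2\xi_M\big)\EE N.$$
Taking $M$ large shows that $\EE\sigma<\infty$. By Wald's identity, the total weight $\Gamma$ of a piece also has finite mean.

\emph{Searches.} Condition on the number $n_H$ of heads, so that there are $n_H+1$ searches. Call $T$ a \emph{failure} if a search finds it not ready. The number of failures is the number $n_S$ of search slots. Every $(\theta,g)$-quiet $T\ge g$ is ready. Hence each failure is of at least one of two kinds:
\begin{enumerate}[(a)]
\item $T<g$, or $T$ is not $(\theta/2,g)$-quiet for the short clusters of $\Pi_T$;
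\item $T$ is not $(\theta/2,g)$-quiet for the long clusters of $\Pi_T$.
\end{enumerate}

Let $\Delta$ be the weight of all long clusters found during the run. Then $\EE\Delta\le\xi_M\EE n_S+n_H\EE\Gamma$. At most $g\Delta$ values of $T$ have a candidate of one of these clusters in slots $T-g+1,\dots,T$. By the one-sided maximal inequality for sequences, at most $2\Delta/\theta$ values of $T$ are followed by an interval of slots on which their average weight exceeds $\theta/2$. So there are at most $(g+2/\theta)\Delta$ failures of kind (b).

For kind (a), let $q>0$ be the probability that $0$ is $(\theta/2,g)$-quiet for $\Pi$. It does not depend on $M$. Take a search that starts at $T_0$ and has $N$ failures, and imagine its exploration continued forever. Let $\zeta_T$ indicate that $T$ is not $(\theta/2,g)$-quiet for the short clusters of the resulting configuration. With $M''=M+g$, the search has at most
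$$M''+\sum_{j=1}^N\zeta_{T_0+j-1+M''}$$
failures of kind (a). The $j$-th summand depends only on clusters contained in slots $\ge T_0+j$. It is therefore independent of $\{N\ge j\}$, and its mean is at most $1-q$. Adding over the searches,
$$\EE n_S\le(n_H+1)M''+(1-q)\EE n_S+(g+2/\theta)\big(\xi_M\EE n_S+n_H\EE\Gamma\big).$$
Choose $M$ with $(g+2/\theta)\xi_M\le q/2$. Then $\EE[n_S\mid n_H]\le\text{const}\cdot(n_H+1)$. Since $n_H$ is geometric, $\EE T<\infty$.

The cost of a cluster is at most its weight. Hence each slot and each proposal has finite expected cost. Each toss and each piece uses a number of proposals with finite mean. Wald's identity now gives (2).

(3). By (1) and stationarity, the networks started ever earlier coalesce to a process that is jointly stationary with $\Pi$. It is empty at arbitrarily late times, so every card is served. The class-$k$ cards occupy disjoint time intervals during which the network is not empty. A card with service time $S$ thus contributes at least $S^2/2$ to the integral over time of the time since the network was last empty. By Campbell's formula, the mean of the latter is at least $\phi_k\EE S_k^2/2=\infty$. At time $0$ this quantity is at most $TL$, and the cost is at least $T$.
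\end{proof}

\begin{remark}\label{rem:approx}
The exact value of $\lambda$ was used only to show that \eqref{eq:tune} can be met. Throughout this section, $\lambda$ may be replaced by an approximation with positive $\phi$ at which Assumption~\ref{as:stable} holds, provided that \eqref{eq:tune} holds for the resulting load. This matters for thinned processes, whose rates usually have no closed form.
\end{remark}

\section{Examples}\label{sec:examples}

\paragraph{Generalized Jackson networks with linear Hawkes arrivals}
Here all constants are explicit. The proof of Proposition~\ref{prop:work} gives $\varepsilon$ and $J$. There is no thinning, so
$$\EE Y_0\le\EE D_0+\EE[B_0;B_0>K]+K\,\PP(\text{(iii) fails}).$$
Let $\bar w_s$ be the mean weight per unit time of the candidates heavier than $s$. Each slot total over the other candidates has variance at most $s^2LM_2$. Using also that cluster length is at most total birth time \cite{CW}, we get, for $K'\ge2$,
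\begin{align*}
\EE D_0&\le2L\bar w_s+d(d+3)\,s\sqrt{LM_2},\\
\EE[B_0;B_0>K]&\le2L\bar w_s+4\big(4L^2\bar w^2+s^2LM_2\big)/K,\\
\PP(\text{(iii) fails})&\le(K+1)LM_2\max_{i,j}\int\min\Big(1,\frac{t}{(K'-1)L}\Big)f_{ij}(t)\,dt.
\end{align*}
The second line uses $(x+y)1\{x+y>K\}\le2y+4x^2/K$ for $x,y\ge0$. Choosing $s$, $L$, $K$ and $K'$ large, in that order, secures \eqref{eq:tune}.

\paragraph{Long-range dependent traffic}
Let a cluster consist of $N$ arrivals separated by i.i.d.\ exponential spacings, where $N$ has a regularly varying tail of index in $(1,2)$. This is a standard long-range dependent traffic model \cite{FGMS}. A Palm cluster is obtained by size-biasing $N$ and distinguishing a uniformly chosen arrival. Here $M_2=\infty$. The exactness and termination statements of Theorems~\ref{thm:single} and~\ref{thm:net} apply, but their bounds on expected cost do not.

\paragraph{Nonlinear Hawkes arrivals}
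Consider intensities $\psi_i(\sum_j\sum_kh_{ji}(t-t_k^j))$, where $\psi_i\ge0$ is $\alpha_i$-Lipschitz and the signed functions $h_{ji}$ are supported in $[0,\ell]$. Assume the condition of \cite{BM}, that $(\alpha_i\int|h_{ji}|)_{j,i}$ has spectral radius below one. Take as candidates the linear Hawkes process with background rates $\psi_i(0)$ and excitation functions $\alpha_i|h_{ji}|$. Keep each candidate with probability equal to the ratio of the two intensities. Both can be computed forwards from the last candidate-free interval of length $\ell$. This is a finitary thinning with gap length $\ell$, so Theorem~\ref{thm:net} and Remark~\ref{rem:approx} apply.

Finite-dimensional processes with bounded intensities and infinite memory are finitary thinnings of Poisson processes when the clans of ancestors of \cite{PLR} are almost surely finite. Theorem~\ref{thm:net}(1) applies to them under Assumptions~\ref{as:stable} and~\ref{as:oracle}.

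\section{Conclusion}

We have shown that the steady state of a fluid-stable head-of-line network with subcritical multivariate Hawkes arrivals can be sampled exactly, however slowly the excitation decays. The algorithm needs access to the service laws and their length-biased versions, and its expected cost is finite exactly when the service times have finite variances.

Two limitations remain for networks. For general multiclass disciplines, the constants $\varepsilon$ and $J$ come from a compactness argument. The algorithm also waits for a long interval without arrivals, so its expected cost, even when finite, is far too large for practical use. The single-server algorithm has neither limitation. A natural next step is to combine the ballot coin with a coalescence test that does not require the whole network to be empty.

\end{document}
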